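# On fractional cut covers, fractional colorings and maximum cuts of Kneser graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional cut cover number of a graph is at most half its fractional chromatic number $\chi_f$. We prove that this bound is best possible exactly when $\chi_f\le 3$. To this end we show that, for all $2k\le n\le 3k$, a star defines a maximum cut of the Kneser graph $K(n,k)$, and that there are no other maximum cuts when $2k<n<3k$. The first of these statements was made by Poljak and Tuza in 1987 with an incomplete proof. For $3\le\chi_f\le5$, we show that the best bound exceeds $3/2$ by a quantity of order $(\chi_f-3)^2$. Finally, every graph satisfies the bound $2-2\ln 2/\chi_f$, and the constant $2\ln 2$ is optimal.

**Keywords:** graph cuts, covering, fractional chromatic number, Kneser graph

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph with at least one edge. For $S\subseteq V$, the cut $\delta(S)$ consists of the edges joining $S$ to $V\setminus S$. We write $\mathcal C$ for the family of cuts and $mc(G)$ for the largest size of a cut. The *fractional cut cover number* is the value of the linear program

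$$(FC)\begin{cases} Z^*_{FC}(G)=\min \sum_{C\in\mathcal C}\lambda_C\\ \text{s.t.}\\ \quad \sum_{C\ni e}\lambda_C\ge 1,\ \forall e\in E,\\ \quad \lambda\in\mathbb R_+^{\mathcal C}.\end{cases}$$

Neto and Ben-Ameur [9] ask how this parameter relates to the fractional chromatic number $\chi_f(G)$. As a first answer, they give a duality proof of Šámal's inequality $Z^*_{FC}(G)\le\chi_f(G)/2$. The best inequality of this kind is described by the function

$$\Phi(t)=\sup\{Z^*_{FC}(G):\chi_f(G)\le t\},\qquad t\ge2.$$

Our lower bounds on $\Phi$ come from the Kneser graphs $K(n,k)$, $n\ge 2k$. The nodes of $K(n,k)$ are the $k$-subsets of $[n]=\{1,\dots,n\}$, and disjoint sets are adjacent. This graph is edge-transitive and has fractional chromatic number $n/k$ [12]. A *star* is the family of all $k$-sets containing a given element.

### Contents of the paper

Section 2 reviews earlier work and gives the upper bounds. Section 3 contains the main result, the determination of the maximum cut of $K(n,k)$ for $2k\le n\le3k$. It yields

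$$\Phi(t)=\frac t2\qquad(2\le t\le3),$$

$$\frac32+\frac{(t-3)^2}{4t+4}\le\Phi(t)\le\frac32+\frac{(t-3)^2}{4t-6}\qquad(3\le t\le5).$$

In Section 4, a sharp inequality for linear combinations of Poisson variables leads to

$$\Phi(t)=2-\frac{2\ln2+o(1)}t\qquad(t\to\infty).$$

Section 5 discusses what remains open.

## 2 Related work and some upper bounds

We first collect the known bounds. Here $\bar g$ is the odd girth and $\chi_v$ is the vector chromatic number, which satisfies $\chi_v\le\chi_f$.

**Proposition 1.** *[9,11] If $G$ is edge-transitive, then $Z^*_{FC}(G)=|E|/mc(G)$. If $G$ is not bipartite, then $Z^*_{FC}(G)\ge\bar g/(\bar g-1)$. For every $G$,*

$$2\Big(1-\frac1{\chi_v}\Big)\le Z^*_{FC}(G)\le\frac{\pi}{\arccos\big(-1/(\chi_v-1)\big)}.$$

These bounds place $t(2-\Phi(t))$ asymptotically between $4/\pi\approx1.273$ and $2$. The limit will turn out to be $2\ln2\approx1.386$.

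Poljak and Tuza [10] introduced the maximum cut problem for Kneser graphs and solved it for $k=2$. They also stated that a star is optimal when $2k\le n\le3k$. Bollobás and Leader [3] observed that the proof is incomplete, and Šámal [11, Section 6] records the problem as open. The odd girth bound settles it when $n-2k$ divides $k$. To our knowledge, the equality $\Phi(t)=t/2$ was established only for $t=2$ and for $t=2+1/q$ with $q$ a positive integer. Das, Gan and Sudakov [5] found the largest cuts whose shore has a prescribed small size, for $n$ large compared with $k$.

The next proposition applies the unions of stars considered in [10] to an arbitrary fractional coloring. Its first bound is Šámal's.

**Proposition 2.** *For every $t\ge2$,*

$$\Phi(t)\le\min\Big\{\frac t2,\ \ \frac32+\frac{(t-3)^2}{4t-6},\ \ 2\Big(1-\frac1t\Big)^{\ln2}\Big\}.$$

*In particular, $Z^*_{FC}(G)\le2-2\ln2/\chi_f(G)$ for every $G$.*

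*Proof.* Let $\chi_f(G)\le t$ and $p=1/t$. There is a random stable set containing each node with probability at least $p$. By deleting nodes at random, we make this probability exactly $p$. Let $S$ be the union of $m$ independent copies. Each edge lies in $\delta(S)$ with probability

$$\theta(m)=2\big[(1-p)^m-(1-2p)^m\big],$$

so $Z^*_{FC}(G)\le1/\theta(m)$. The choices $m=1,2$ give the first two bounds.

For the third we may assume $t>2$. Put $\alpha=-\ln(1-p)$ and $\beta=-\ln(2-e^\alpha)$. Then $\theta(m)=2e^{-\alpha m}(1-e^{-\beta m})$ is log-concave for real $m>0$. It takes the value $2^{-\alpha/\beta}$ both at $m_0=(\ln2)/\beta$ and at $m_0+1$. Hence $\theta(\lceil m_0\rceil)\ge2^{-\alpha/\beta}$.

On $[0,\ln 2)$ we have $d\beta/d\alpha=(2e^{-\alpha}-1)^{-1}\ge(1-\alpha)^{-2}$, so $\beta\ge\alpha/(1-\alpha)$. Therefore

$$Z^*_{FC}(G)\le2^{1-\alpha}=2(1-p)^{\ln2}\le2-2p\ln2.\qquad\square$$

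## 3 Maximum cuts of Kneser graphs with small ratio $n/k$

Karloff [8] used the eigenvalues of the Johnson scheme to compute maximum cuts of certain graphs on the middle layer of the cube. For Kneser graphs the eigenvalue bound is not tight. We use the eigenvalues instead to compare two distances in the scheme, and then apply a triangle inequality of the cut polytope.

### 3.1 An inequality between eigenvalues

Let $V$ be the set of $k$-subsets of $[n]$, and let $N=n-k\ge k$. Write $(a)_h=a(a-1)\cdots(a-h+1)$. For $0\le i\le k$, let $T_if(A)$ be the average of $f(B)$ over all $B\in V$ with $|A\setminus B|=i$.

We use the following classical facts [2,6]. There is an orthogonal decomposition $\mathbb R^V=U_0\oplus\dots\oplus U_k$, where $U_0$ consists of the constants and $U_1$ of the functions $A\mapsto\sum_{a\in A}w_a$ with $\sum_a w_a=0$. The operator $T_i$ acts on $U_j$ as multiplication by

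$$e_j(i)=\sum_h(-1)^h\,\frac{\binom jh\binom{k-j}{i-h}}{\binom ki}\cdot\frac{\binom{N-j}{i-h}}{\binom Ni}.\tag{1}$$

Equivalently, in the form of a Hahn polynomial,

$$e_j(i)=\sum_{h=0}^j(-1)^h\binom jh\frac{(n+1-j)_h\,(i)_h}{(k)_h\,(N)_h}.\tag{2}$$

Put $\rho_j=(k)_j/(N)_j\le(k/N)^j$. Formula (1) gives $e_j(k)=(-1)^j\rho_j$.

Let $\tilde e$ denote the eigenvalues for the parameters $(k-1,N-1)$. Since $(i+1)_h-(i)_h=h\,(i)_{h-1}$, formula (2) gives, for $j\ge1$ and $i<k$,

$$e_j(i)-e_j(i+1)=\frac{j(n+1-j)}{kN}\,\tilde e_{j-1}(i).\tag{3}$$

**Lemma 1.** *If $N-k\le i\le k$, then $|e_j(i)|\le\rho_j$ for all $0\le j\le k$.*

*Proof.* The first fractions in (1) are nonnegative and sum to $1$. When one of them is nonzero, we have $h\le i\le k-j+h$. As $N-i\le k$, the corresponding second fraction satisfies

$$\frac{\binom{N-j}{i-h}}{\binom Ni}=\frac{(N-i)_{j-h}\,(i)_h}{(N)_j}\le\frac{(k)_{j-h}\,(k-j+h)_h}{(N)_j}=\rho_j.\qquad\square$$

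**Lemma 2.** *Let $n=2k+r$ with $0<r<k$. For $0\le j\le k$,*

$$\frac{1-e_j(r)}r\ge\frac{1-e_j(k)}k,$$

*and the inequality is strict when $j\ge2$.*

*Proof.* For $j\le1$, equality follows from (2). For even $j\ge2$, Lemma 1 gives $1-e_j(r)\ge1-\rho_j=1-e_j(k)>0$, which suffices because $r<k$.

Let $j=3$. By (2),

$$\frac{1-e_3(i)}i=a_1-a_2(i-1)+a_3(i-1)(i-2),\qquad a_h=\binom3h\frac{(n-2)_h}{(k)_h(N)_h}.$$

The value at $r$ minus the value at $k$ is $(k-r)\big(a_2-(N-3)a_3\big)$. This has the sign of

$$3(k-2)(N-2)-(N-3)(n-4)=(N-2)(k-r-1)+k-2,$$

which is positive since $k\ge3$.

Finally, let $j\ge5$ be odd and put $x=r/k$, so that $\rho_j\le(1+x)^{-j}$. We must prove

$$e_j(r)+\rho_j<(1-x)(1+\rho_j).\tag{4}$$

Suppose that $x\le3/4$. The concave function $4\ln(1+x)+\ln(1-x)$ vanishes at $0$ and is positive at $3/4$. Hence $(1+x)\rho_j\le(1+x)^{-4}<1-x$. This is the same as $2\rho_j<(1-x)(1+\rho_j)$, and Lemma 1 gives (4).

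Suppose that $x>3/4$. Lemma 1 for the parameters $(k-1,N-1)$ gives $|\tilde e_{j-1}(i)|\le\rho_jN/k$ for $r\le i<k$. Summing (3) over these $i$, we get

$$e_j(r)+\rho_j\le(1-x)\frac{j(n+1-j)}k\rho_j\le(1-x)\,3j\Big(\frac47\Big)^j<1-x.$$

The last step holds because $3j(4/7)^j$ decreases for $j\ge5$ and equals $15360/16807$ at $j=5$. $\square$

### 3.2 The range $2k\le n\le3k$

Given $S\subseteq V$, let $f$ equal $1$ on $S$ and $-1$ elsewhere. Let $f_j$ be its component in $U_j$, and put $W_j=\mathbb E f_j^2$ for the uniform measure on $V$. Thus $\sum_jW_j=1$.

Let $c(i)$ be the proportion of pairs $(A,B)$ with $|A\setminus B|=i$ that satisfy $f(A)\ne f(B)$. Then

$$c(i)=\frac{1-\mathbb E[f\,T_if]}2=\frac12\sum_jW_j\big(1-e_j(i)\big).\tag{5}$$

In particular, $c(k)$ is the proportion of edges of $K(n,k)$ that lie in $\delta(S)$.

**Proposition 3.** *If $2k\le n\le3k$, then*

$$mc(K(n,k))=\binom{n-1}{k-1}\binom{n-k}k\qquad\text{and}\qquad Z^*_{FC}(K(n,k))=\frac n{2k}.$$

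*If $2k<n<3k$, every maximum cut is defined by a star.*

*Proof.* The cut of a star has the stated size and contains a proportion $2k/n$ of the edges. By Proposition 1, the two formulas follow once we show that $c(k)\le2k/n$ for every $S$.

Put $r=n-2k$. We have

$$c(r)\ge\frac rk\,c(k).\tag{6}$$

This is trivial for $r\in\{0,k\}$, and otherwise follows from (5) and Lemma 2.

Take a uniformly random partition of $[n]$ into sets $A,R,R',R''$ of sizes $k,\,k-r,\,r,\,r$. Let $B=R\cup R'$ and $C=R\cup R''$. At most two of the three pairs among $A,B,C$ are separated by $S$. Taking expectations and using (6),

$$2\ge2c(k)+c(r)\ge\frac nk\,c(k).$$

Now let $0<r<k$ and let $\delta(S)$ be a maximum cut. Equality holds in (6), so $W_j=0$ for all $j\ge2$ by Lemma 2. After absorbing the constant term, $f(A)=\sum_{a\in A}w_a$ for some real weights $w_a$, not all equal.

There are no four distinct elements with $w_a<w_{a'}$ and $w_b<w_{b'}$. Otherwise, adding $k-2$ other fixed elements to $\{a,b\}$, $\{a',b\}$ and $\{a',b'\}$ would give three different values of $f$. So the pairs of unequal weight form a complete multipartite graph on $n\ge5$ nodes with no two disjoint edges. Consequently all weights but one are equal, and $S$ or its complement is a star. $\square$

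**Corollary 1.** *The equality $\Phi(t)=t/2$ holds if and only if $2\le t\le3$.*

*Proof.* Propositions 2 and 3 give equality for rational $t\in[2,3]$, and the monotonicity of $\Phi$ extends it to all of $[2,3]$. For $t>3$, the second bound of Proposition 2 equals $t^2/(4t-6)<t/2$. $\square$

*Remark 1.* For $K(8,3)$, the odd girth and the vector chromatic number both give the lower bound $5/4$. The true value is $4/3$.

### 3.3 The range $3k\le n\le5k$

Proposition 3 also gives information beyond its own range. We combine it with a counting version of the familiar exchange argument for monochromatic matchings in two-colored complete hypergraphs (see [1] for the general theorem on such matchings).

**Proposition 4.** *For $0\le r\le k$,*

$$Z^*_{FC}(K(3k+2r,k))\ge\frac32+\frac{r^2}{2k(2k+r)}.$$

*Consequently, $\Phi(t)\ge\frac32+\frac{(t-3)^2}{4t+4}$ for $3\le t\le5$.*

*Proof.* Let $n=3k+2r$ and fix $S$. Inequality (6) still holds, by averaging it over all ground subsets of size $2k+r$. Let $q$ be the proportion of triangles of $K(n,k)$ on which $f$ is constant. Every other triangle has exactly two cut edges, so $2=3c(k)+2q$.

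Choose $A,A'$ uniformly with $|A\setminus A'|=r$. Then choose disjoint $k$-sets $B,C$ uniformly among the $2k+r$ elements outside $A\cup A'$. By Proposition 3, given $A$ and $A'$, we have $f(B)=f(C)$ with probability at least $r/(2k+r)$. If also $f(A)\ne f(A')$, then $f$ is constant on $ABC$ or on $A'BC$. Both triangles are uniformly distributed, so

$$2q\ge\frac{r}{2k+r}\,c(r)\ge\frac{r^2}{k(2k+r)}\,c(k).$$

This gives the stated lower bound for $1/c(k)$, and Proposition 1 applies. For the last assertion, put $t=3+2r/k$ and use monotonicity. $\square$

## 4 Large fractional chromatic number

Throughout this section, $\ell=\ln2$. When $n/k$ is large, the value of a maximum cut in (5) is governed by $W_1$. We bound $W_1$ through an inequality for Poisson variables, which in turn rests on an integral inequality.

### 4.1 An integral inequality

For $x\in[-1,1]$ and $s\ge0$, define

$$L_x(s)=\Big(\ell-\frac12\Big)xs+\ell\,\frac{e^{sx}-1-sx}{x^2},$$

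where the fraction is read as $s^2/2$ at $x=0$. Primes denote derivatives in $s$.

**Lemma 3.** *Let $\xi$ be a random variable with finitely many values in $[-1,1]$, and let $L=\mathbb EL_\xi$. For every $\eta\ge0$,*

$$\ell\int_0^\infty\mathbb E[e^{s\xi/2}]\,e^{-L(s)-\eta s}\,ds\ge1-2\eta.$$

*Proof.* Put $v=1-e^{-s}$, $y=(1-x)/2$ and $z=(1+x)/2$. Define

$$\psi(s)=1-e^s\big(2^{e^{-s}}-1\big)=\sum_{j\ge2}\frac{\ell^j}{j!}\big(1-e^{-(j-1)s}\big),\qquad H_x(s)=e^{-s/2}\big(1-y\psi(s)\big).$$

The series shows that $(1-\ell)v\le\psi\le1-\ell$. We claim that

$$\ell e^{sx/2}\ge H_xL_x'-H_x'.\tag{7}$$

*Step 1: reformulation of (7).* Differentiation gives

$$\psi'=\ell-(1-\psi)(1-\ell e^{-s}),$$

$$L_x'+\tfrac12=1-\ell e^{-s}+(2\ell-1)z+\ell\int_0^s(e^{\tau x}-e^{-\tau})\,d\tau.$$

The difference between the two sides of (7), multiplied by $e^{s/2}$, is

$$\ell e^{sz}-(1-y\psi)\big(L_x'+\tfrac12\big)-y\psi'.$$

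By continuity we may assume $|x|<1$. After substitution, this expression becomes $yz\big[(2\ell-1)\psi-\ell I\big]$, where $\psi=\psi(s)$ and

$$I=\int_0^s\Big((1-\psi)\frac{e^{\tau x}-e^{-\tau}}z-\frac{e^{\tau z}-e^{\tau x}}y\Big)d\tau.$$

So we need $I\le(2-1/\ell)\psi$.

*Step 2: a bound on $I$.* Put $w=\tau(1-y/2)\ge\tau z$. Then

$$\frac{e^{\tau x}-e^{-\tau}}z=\tau e^{-\tau y}\,\frac{2\sinh(\tau z)}{\tau z},\qquad\frac{e^{\tau z}-e^{\tau x}}y\ge\tau e^{-\tau y}e^w,$$

where the second relation uses $1-e^{-a}\ge ae^{-a/2}$. Comparing power series gives

$$2\le\frac{2\sinh(\tau z)}{\tau z}\le\frac{2\sinh w}w\le e^w+1-w.$$

Since $a\le\frac12e^{2a-1}$ for all real $a$, the integrand of $I$ is at most

$$\tau e^{-\tau y}(1-2\psi-w)\le\frac\tau2\,e^{1-4\psi-2\tau}.$$

Hence $I\le\frac18e^{1-4\psi}\big(1-(1+2s)e^{-2s}\big)$. From $s\ge v+v^2/2$ we get

$$1-(1+2s)e^{-2s}\le1-(1-v^2)^2\le2v^2e^{-v^2/2}\le2v^2e^{1/8-v/2}.$$

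Using $\psi\ge0.3v$ and $ve^{-1.7v}\le1/(1.7e)$, we conclude that

$$I\le\frac{v^2}4e^{9/8-1.7v}\le\frac{e^{1/8}}{6.8}\,v\le0.167v.$$

On the other hand, $(2-1/\ell)\psi\ge(2-1/\ell)(1-\ell)v\ge0.17v$. This proves (7).

*Step 3: averaging.* Let $H=\mathbb EH_\xi$. For fixed $s$, both $H_x$ and $L_x'$ are nondecreasing in $x$. Chebyshev's sum inequality therefore gives $\mathbb E[H_\xi L'_\xi]\ge HL'$. With $M=He^{-L}$, inequality (7) yields

$$\ell\,\mathbb E[e^{s\xi/2}]\,e^{-L}\ge-M'.$$

We have $M(0)=1$. Also $0\le M\le2e^{-s}$, because $H\le e^{-s/2}$ and $L\ge L_{-1}\ge s/2-\ell$. Integration by parts gives

$$\int_0^\infty-M'e^{-\eta s}ds=1-\eta\int_0^\infty Me^{-\eta s}ds\ge1-2\eta.\qquad\square$$

### 4.2 Linear combinations of Poisson variables

**Proposition 5.** *Let $P_1,\dots,P_D$ be independent Poisson variables, and let $X=\sum_iw_iP_i$, with real $w_i$, have variance $\sigma^2$. Every median $m$ of $X$ satisfies*

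$$\mathbb E|X-m|\le\sqrt{\ln2}\;\sigma.$$

*Equality holds when $X$ is Poisson with mean $\ln2$.*

*Proof.* In the equality case, $0$ is a median and $\mathbb E|X|=\ell=\sigma^2$. We prove the inequality.

Let $P=(P_1,\dots,P_D)$ have mean vector $\mu$, and let $\Delta_i$ be the forward difference in coordinate $i$. For bounded $h$ we use the standard identities (the second underlies Chen's method [4])

$$\frac{\partial}{\partial\mu_i}\mathbb Eh(P)=\mathbb E\Delta_ih(P),\qquad\mathbb E[(P_i-\mu_i)h(P)]=\mu_i\,\mathbb E\Delta_ih(P).\tag{8}$$

For $g:\mathbb Z_+^D\to[-1,1]$, put

$$F=\mathbb Eg(P),\qquad u_i=\mathbb E\Delta_ig(P),\qquad W=\sum_i\mu_iu_i^2.$$

By (8) and Bessel's inequality, $W\le1$.

Take $g=\operatorname{sign}(X-m)$, with its value on $\{X=m\}$ chosen so that $F=0$. Then

$$\mathbb E|X-m|=\sum_iw_i\mu_iu_i\le\sigma\sqrt W.$$

It therefore suffices to show that $F=0$ implies $W\le\ell$. Suppose instead that some pair $(g,\mu)$ has $F=0$ and $W>\gamma_0^2\ell$, with $\gamma_0>1$.

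*Step 1: an extremal pair.* For small $\epsilon>0$, maximize

$$Q=W-\frac{F^2}{\epsilon^2}-\epsilon^2\sum_i\mu_i$$

over all $g$ and all $\mu\in\mathbb R_+^D$. The supremum exceeds $\gamma_0^2\ell$, so we may impose $\sum_i\mu_i\le\epsilon^{-2}$. The domain is then compact in the product topology. The function $Q$ is continuous on it, as the Poisson tails are uniformly small.

From now on, $(g,\mu)$ is a maximizer. It satisfies

$$W>\gamma_0^2\ell,\qquad|F|\le\epsilon,\qquad|u_i|\le1+|F|\le1+\epsilon.$$

Deleting the coordinates with $\mu_i=0$ leaves a maximizer in a smaller dimension, so we assume that all $\mu_i>0$.

*Step 2: optimality conditions.* Put $d=-F/\epsilon^2$ and $Y=d+\sum_iu_i(P_i-\mu_i)$, viewed as a function of $P$. The derivative of $Q$ with respect to a value $g(\nu)$ is $2\Pr(P=\nu)Y(\nu)$. Hence $g=\operatorname{sign}Y$ wherever $Y\ne0$.

Fix $i$ with $u_i\ne0$. Raising $P_i$ by one adds $u_i$ to $Y$. Therefore $\Delta_ig/u_i$ is nonnegative, has mean $1$, and vanishes unless $|Y+u_i/2|\le|u_i|/2$. By (8), the condition $\partial Q/\partial\mu_i=0$ reads

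$$u_i^2+2\,\mathbb E[Y\Delta_ig]=\epsilon^2.$$

Under the probability measure with density $\Delta_ig/u_i$, the variable $Y+u_i/2$ thus has mean $\epsilon^2/(2u_i)$. The bound on its support forces $|u_i|\ge\epsilon$, so this mean has absolute value at most $\epsilon/2$. Jensen's inequality gives, for $s\ge0$,

$$u_i\,\mathbb E[e^{sY}\Delta_ig]\ge u_i^2\,e^{-su_i/2-\epsilon s/2}.\tag{9}$$

This also holds when $u_i=0$.

*Step 3: exponential tilting.* Let $F(s)$ be the mean of $g$ when each $\mu_i$ is replaced by $\mu_ie^{su_i}$. The new law has density $e^{sY-\Lambda(s)}$ with respect to the old one, where

$$\Lambda(s)=sd+\sum_i\mu_i(e^{su_i}-1-su_i).$$

By (8) and (9), for $s\ge 0$,

$$F'(s)=\sum_i\mu_iu_ie^{su_i-\Lambda(s)}\,\mathbb E[e^{sY}\Delta_ig]\ge\sum_i\mu_iu_i^2\,e^{su_i/2-\Lambda(s)-\epsilon s/2}.$$

Put $\gamma=\sqrt{W/\ell}>\gamma_0$. Let $\xi=u_i/\gamma$, where the index $i$ is drawn with probability $\mu_iu_i^2/W$. For $\epsilon\le\gamma_0-1$ we have $|\xi|\le1$.

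Replacing $g$ by $-g$ preserves $Q$ and changes the signs of $d$ and $\xi$. We may therefore assume $d/\gamma\le(\ell-\frac12)\mathbb E\xi$. Then $\Lambda(s/\gamma)\le L(s)=\mathbb EL_\xi(s)$ for $s\ge0$. Since $F(s)\le1$ and $F(0)\ge-\epsilon$, Lemma 3 gives

$$1+\epsilon\ge\frac1\gamma\int_0^\infty F'(s/\gamma)\,ds\ge\gamma\ell\int_0^\infty\mathbb E[e^{s\xi/2}]\,e^{-L(s)-\epsilon s/2}\,ds\ge\gamma_0(1-\epsilon).$$

This is false for small $\epsilon$. $\square$

### 4.3 Application to Kneser graphs

**Proposition 6.** *As $k\to\infty$ and $n/k\to\infty$,*

$$Z^*_{FC}(K(n,k))=2-(2\ln2+o(1))\,\frac kn.$$

*Consequently, $t(2-\Phi(t))\to2\ln2$ as $t\to\infty$.*

*Proof.* The upper bounds are in Proposition 2. For the lower bounds, take a maximum cut, use the notation of Subsection 3.2, and put $\rho=k/N$. By (5),

$$0\le2c(k)-1=-\sum_j(-1)^j\rho_jW_j.$$

Hence $W_0\le\rho$ and $2c(k)-1\le\rho W_1+\rho^3$.

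Write $f_1(A)=\sum_{a\in A}w_a$ with $\sum_aw_a=0$, and put $\sigma^2=\frac kn\sum_aw_a^2$. The variance formula for sampling without replacement gives $\sigma^2=\frac{n-1}{N}W_1\le(1+\rho)W_1$.

Let $X_j$ be the sum of the first $j$ terms of a sequence of independent uniform draws from $w_1,\dots,w_n$. Let $J$ be an independent Poisson variable with mean $k$. Then $X_J$ is a linear combination of independent Poisson variables, with mean $0$ and variance $\sigma^2$. By Proposition 5, a median $m$ of $X_J$ satisfies

$$|m|\le\mathbb E|X_J-m|\le\sqrt\ell\,\sigma.$$

Moreover, $\mathbb E(X_J-X_k)^2=\frac{\sigma^2}k\,\mathbb E|J-k|\le\sigma^2/\sqrt k$.

Hoeffding [7, Theorem 4] proved that a continuous convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement. Thus

$$\mathbb E|f_1-m|\le\mathbb E|X_k-m|\le(\sqrt\ell+k^{-1/4})\,\sigma.$$

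Since $|\mathbb Ef|=\sqrt{W_0}\le\sqrt\rho$, we obtain

$$W_1=\mathbb E[f(f_1-m)]+m\,\mathbb Ef\le\big(\sqrt\ell+k^{-1/4}+\sqrt\rho\big)\sigma.$$

It follows that $W_1\le(1+\rho)(\sqrt\ell+k^{-1/4}+\sqrt\rho)^2=\ell+o(1)$. By Proposition 1,

$$Z^*_{FC}(K(n,k))=\frac1{c(k)}\ge2-2\big(2c(k)-1\big)\ge2-(2\ell+o(1))\frac kn.$$

For the statement about $\Phi$, take $k=\lfloor t\rfloor$ and $n=k^2$. $\square$

## 5 Conclusion

The inequality $Z^*_{FC}\le\chi_f/2$ is attained at every rational value of $\chi_f$ in $[2,3]$, and can be improved at every larger value. For large $\chi_f$, unions of random stable sets give the optimal constant. In terms of the cubical chromatic number $\chi_q=2/(2-Z^*_{FC})$, Šámal's bound $\chi_q\le\frac\pi2\chi_f$ [11, Corollary 5.4] becomes $\chi_q\le\chi_f/\ln2$, and no smaller factor is valid.

We have not determined $\Phi(t)$ exactly for any $t>3$. Unions of stable sets do not always suffice there. At $t=22/5$, they cut an edge with probability below $0.5992$. Taking the nodes that lie in at least two of seven independent stable sets gives a probability above $0.6005$. A natural next question is whether $\Phi(t)=t^2/(4t-6)$ on $[3,4]$. At $t=4$ this would give the value $8/5$, while Proposition 4 gives the lower bound $31/20$.
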